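# Randomization Beats Finite Differences For Gradient-Free Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether simulating the optimal first-order method by finite differences is the best use of exact function values. Consider $L$-smooth convex quadratics on $\mathbb R^d$ with a minimizer of norm at most $R$, as $d\to\infty$. For deterministic algorithms the answer is yes: the minimax number of values is asymptotic to $d$ times the minimax number of gradients. At small $\varepsilon$ this is $(1/\sqrt8+o(1))\,d\sqrt{LR^2/\varepsilon}$. For randomized algorithms the answer is no. Cyclic sweeps through a random orthogonal basis reduce the worst-case cost to at most $\sqrt{\varphi/3}+o(1)<0.735$ times the deterministic optimum, where $\varphi$ is the golden ratio. In the error bound, $L$ is replaced by $(\bar\lambda+2s)/3$, where $\bar\lambda$ and $s$ are the mean and standard deviation of the Hessian eigenvalues. Under strong convexity, randomization strictly improves the optimal linear rate at every condition number. The proof bounds the energy of the search directions through an extremal problem for entire functions of exponential type.

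## 1 Introduction

A gradient can be computed from $d+1$ exact function values, so every first-order method yields a gradient-free method. Dorn et al. (2026) proved that, on convex quadratics, this conversion has the optimal order until the whole Hessian becomes affordable. Their lower bound covers randomized algorithms and has the constant $1/4096$. Wu et al. (2026a,b) proved deterministic lower bounds of the same order for general smooth functions in a narrower range.

These results leave open whether the conversion wastes anything. It spends $d$ values at one point before moving, although a value oracle permits a move after every query. They also do not distinguish deterministic from randomized algorithms. We show that the two issues are linked: moving earlier improves the worst case exactly when randomization is available.

Earlier gains from sequential updates require special instances. Over-relaxation exploits consistent ordering (Young, 1954). Accelerated coordinate and random-direction methods gain when the mean eigenvalue is much smaller than $L$ (Lee and Sidford, 2013; Yue et al., 2023). Serial message passing outperforms parallel message passing on random codes (Sharon et al., 2007) and on spiked Gaussian matrices (Rossetti et al., 2024). The round-robin scheme in the last work is the closest predecessor of our method. Here the Hessian is arbitrary, and the comparison is with every deterministic algorithm.

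**Contributions.**

*Deterministic complexity.* If $N$ gradients are necessary and sufficient, the deterministic value complexity is $Nd+O(d^{2/3})$ (Theorem 2.1).

*A faster randomized method.* With $td+o(d)$ values, the error is at most $(\bar\lambda+2s+o(L))R^2/(24t^2)$ for large $t$ (Theorem 2.2). To our knowledge, this is the first guarantee on the whole quadratic class that improves the leading constant of finite-difference Chebyshev iteration in high dimension.

*Every condition number.* The randomized linear rate is strictly better than the deterministic one whenever $0<\mu<L$ (Theorem 2.4).

**Table 1.** Leading terms of the value complexity on quadratics as $d\to\infty$ and then $\varepsilon\to0$. Here $S=\sqrt{LR^2/\varepsilon}$, $V=\log(1/\varepsilon)$, and $\kappa=L/\mu$. The last two rows also take $\kappa\to\infty$.

| Class | Algorithms | Finite differences | Lower bound of Dorn et al. | This paper |
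|---|---|---|---|---|
| Convex | deterministic | $dS/\sqrt8$ | $dS/4096$ | $=dS/\sqrt8\approx0.354\,dS$ |
| Convex | randomized | $dS/\sqrt8$ | $dS/4096$ | $\le0.260\,dS$ |
| Strongly convex | deterministic | $d\sqrt\kappa\,V/4$ | $d\sqrt\kappa/4096$ | $=d\sqrt\kappa\,V/4$ |
| Strongly convex | randomized | $d\sqrt\kappa\,V/4$ | $d\sqrt\kappa/4096$ | $\le0.184\,d\sqrt\kappa\,V$ |

## 2 Problem setting and the complexity bounds

Fix $0\le\mu<L$ and $R>0$. Let $\mathcal Q^\mu_{d,L,R}$ consist of the functions
$$f(x)=\tfrac12x^\top Hx-b^\top x+c,\qquad \mu I\preceq H\preceq LI,\quad b=Hx^\star,\quad \|x^\star\|\le R .$$
We use the oracle model of Dorn et al. (2026). A query returns the exact value at any point of $\mathbb R^d$, computation is free, and the budget is fixed in advance. Let $\mathsf T^{\rm det}_\varepsilon$ be the least budget with which a deterministic algorithm guarantees $f(\widehat x)-\min f\le\varepsilon$ on the class. Define $\mathsf T^{\rm rand}_\varepsilon$ likewise, with success probability at least $2/3$ on each objective.

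All our algorithms use one primitive.

**(FD)** Given $v\in\mathbb R^d$, $\beta\in\mathbb R$, and a subspace of dimension $q$, the projection of $Hv+\beta b$ onto that subspace can be computed to any prescribed accuracy from $q+1$ values.

For $\beta\ne0$, apply forward differences to $Hv+\beta b=-\beta\nabla f(-v/\beta)$. For $\beta=0$, use a small nonzero $\beta$ and $\|b\|\le LR$.

The first-order benchmark is
$$\mathcal E_N=\frac{R^2}{2}\min_{\deg q\le N,\ q(0)=1}\ \max_{\mu\le\lambda\le L}\lambda q(\lambda)^2 .$$
This is the minimax error of $N$ gradient queries in high dimension (Nemirovsky, 1992). For $\mu>0$, put $\kappa=L/\mu$ and $\ell_\kappa=\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}$. The classical Chebyshev solutions give
$$\mathcal E_N=\frac{LR^2}{2(2N+1)^2}\quad(\mu=0),\qquad \frac{\mu R^2}{2}\le\mathcal E_N\cosh^2(N\ell_\kappa)\le\frac{LR^2}{2}\quad(\mu>0).\tag{1}$$

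**Theorem 2.1 (Deterministic complexity).** *Let $N\ge1$ and $\mathcal E_N<\varepsilon<\mathcal E_{N-1}$. For all sufficiently large $d$,*
$$N\bigl(d-\lceil d^{2/3}\rceil\bigr)<\mathsf T^{\rm det}_\varepsilon\le N(d+1).$$

The proof is in Appendix A. For the randomized bounds, write
$$\bar\lambda=\frac{\operatorname{tr}H}{d},\qquad s^2=\frac{\operatorname{tr}H^2}{d}-\bar\lambda^2,\qquad \varphi=\frac{1+\sqrt5}{2}.$$
Since $s^2\le\bar\lambda(L-\bar\lambda)$,
$$\bar\lambda+2s\le L\max_{0\le x\le1}\bigl(x+2\sqrt{x(1-x)}\bigr)=\varphi L.\tag{2}$$

**Theorem 2.2 (Randomized upper bound).** *For every $\eta>0$ and every sufficiently large integer $t$, there is a randomized algorithm that uses $td+o(d)$ values and satisfies*
$$f(\widehat x)-\min f\le\frac{(\bar\lambda+2s+\eta L)R^2}{24\,t^2}$$
*with probability tending to one as $d\to\infty$, uniformly over $f\in\mathcal Q^0_{d,L,R}$. The algorithm is not given $\bar\lambda$ or $s$.*

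The proof is in Appendices B–D.

**Corollary 2.3 (Separation on convex quadratics).** *On $\mathcal Q^0_{d,L,R}$,*
$$\limsup_{\varepsilon\to0}\ \limsup_{d\to\infty}\frac{\mathsf T^{\rm rand}_\varepsilon}{\mathsf T^{\rm det}_\varepsilon}\le\sqrt{\frac\varphi3}=0.7344\ldots$$

*Proof.* By Theorem 2.1, (1), and monotonicity in $\varepsilon$, the leading term of $\mathsf T_\varepsilon^{\rm det}/d$ is $\sqrt{LR^2/(8\varepsilon)}$. By Theorem 2.2 and (2), that of $\mathsf T_\varepsilon^{\rm rand}/d$ is at most $\sqrt{\varphi LR^2/(24\varepsilon)}$. ∎

For $\mu>0$, define the optimal decay exponent per $d$ values by
$$\Gamma^{\bullet}=\liminf_{\varepsilon\to0}\ \liminf_{d\to\infty}\frac{d\log(1/\varepsilon)}{\mathsf T^\bullet_\varepsilon},\qquad\bullet\in\{\mathrm{det},\mathrm{rand}\}.$$
By scaling, it depends only on $\kappa$. Theorem 2.1 and (1) give $\Gamma^{\rm det}=2\ell_\kappa$.

**Theorem 2.4 (Separation under strong convexity).**

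1. *For every $\kappa>1$, $\Gamma^{\rm rand}>\Gamma^{\rm det}$.*
2. *$\liminf_{\kappa\to\infty}\Gamma^{\rm rand}/\Gamma^{\rm det}\ge\sqrt{3/\varphi}$.*
3. *As $\kappa\downarrow1$, $\Gamma^{\rm rand}\ge\Gamma^{\rm det}+\log\log\frac1{\kappa-1}-O(1)$.*

By part 3, randomization improves the contraction per $d$ values by an unbounded factor near $\kappa=1$. The proof is in Appendix E.

## 3 Why a random sweep is worth more than a gradient

A deterministic algorithm faces an adversary who can choose each new Lanczos vector after seeing almost $d$ further queries. The adversary makes the vector invisible to those queries. Its effect on older queries is small and can be cancelled exactly.

A random basis removes this option. Split $\mathbb R^d$ into $m$ random orthogonal blocks and visit them cyclically. A visit reads one block of a vector $Hv+\beta b$, at the cost of about $d/m$ values. After subtracting a combination of earlier readings, any such vector is spread evenly over the blocks. Among these evenly spread vectors, our method reads the one closest to $x^\star$.

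Errors that are a full sweep apart then turn out to be $H$-orthogonal. Hence $H$ is banded in the basis of search directions, with bandwidth one sweep. The Rayleigh quotient $T(\omega)$ of a combination of search directions modulated at frequency $\omega$ is therefore entire of exponential type at most one. The error bound is proportional to $T''(0)/2$.

Chebyshev iteration corresponds to the periodic function $T(\omega)=L\sin^2(\omega/2)$, for which $T''(0)/2=L/4$. With random blocks, modulation at a frequency $2\pi k\ne0$ produces a vector that looks random to $H$. This forces
$$T(2\pi k)=\bar\lambda,\qquad |T'(2\pi k)|\le\frac{2s}{2\pi|k|}.$$
Interpolation at these frequencies, together with $T(0)=0$, gives $T''(0)/2\le(\bar\lambda+2s)/12$.

## 4 Conclusion and open questions

On high-dimensional quadratics, finite-difference Chebyshev iteration is asymptotically optimal among deterministic algorithms. At high accuracy it is suboptimal among randomized algorithms, for every condition number.

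We do not determine the optimal randomized constant. In the convex case it lies between the $1/4096$ of Dorn et al. (2026) and $\sqrt{\varphi/24}$. Our randomized method selects its coefficients from a finite list obtained by compactness, so the proof gives neither a dimension threshold nor a practical implementation. It also remains open whether randomization helps on the full smooth convex class.

## Guide to the appendices

Appendix A proves the deterministic theorem and is independent of the rest. Appendix B reduces randomized algorithms to a limiting Hilbert space. Appendix C constructs the method in that space. Appendices D and E prove its convex and strongly convex guarantees.

## A Proof of the deterministic bound

For the upper bound, let $q$ attain $\mathcal E_N$. The point $(I-q(H))x^\star$ has error at most $\mathcal E_N<\varepsilon$. It equals $r(H)b$ for a polynomial $r$ of degree less than $N$. Horner's rule approximates it with $N$ calls to (FD).

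The lower bound chooses hidden directions after blocks of queries, an idea used by Wu et al. (2026a,b). Their nonquadratic instances shield earlier queries exactly. We instead correct the quadratic by a projection.

### A.1 A tridiagonal instance

Choose $\mu<\mu'<L'<L$ and $R'<R$ such that the quantity $\mathcal E'=\mathcal E_{N-1}$ for these parameters still exceeds $\varepsilon$. This is possible by continuity.

By the alternation theorem, the value of this approximation problem is already attained on $N$ points of $[\mu',L']$. The minimax theorem gives a measure $\rho$ of mass $R'^2$ on these points with
$$\tfrac12\int\lambda q^2\,d\rho\ge\mathcal E'\qquad(\deg q<N,\ q(0)=1).$$
All $N$ weights are positive, since otherwise some admissible $q$ would vanish on the support.

Orthonormalize $\lambda,\dots,\lambda^N$ in $L^2(\rho)$. In this basis, multiplication by $\lambda$ is a tridiagonal matrix $J$, with diagonal entries $\alpha_j$ and off-diagonal entries $\beta_1,\dots,\beta_{N-1}$. The function $\lambda$ becomes $\beta_0e_1$. The quadratic $\frac12y^\top Jy-\beta_0y_1$ has spectrum in $[\mu',L']$, and its minimizer, the constant function $1$, has norm $R'$. Points with $y_N=0$ are the polynomials $1-q$, so each has error at least $\mathcal E'$.

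In $\mathbb R^{1+d}$, put $u_0=(1,0)$ and $\tilde x=(-1,x)$. For orthonormal $u_1,\dots,u_N$ orthogonal to $u_0$, define
$$A_j=(\alpha_j-\mu')u_ju_j^\top+\beta_{j-1}(u_{j-1}u_j^\top+u_ju_{j-1}^\top),\qquad F(x)=\frac{\mu'}2\|x\|^2+\frac12\sum_{j=1}^N\tilde x^\top A_j\tilde x .$$
This is the tridiagonal instance, extended with curvature $\mu'$ on the orthogonal complement. Therefore
$$u_N^\top\tilde x=0\quad\Longrightarrow\quad F(x)-\min F\ge\mathcal E'.\tag{3}$$

### A.2 The adversary

Let $n=d-\lceil d^{2/3}\rceil$. Consider a deterministic algorithm with $Nn$ queries, divided into $N$ phases of length $n$. Apply Gram–Schmidt to the matrices $\tilde x\tilde x^\top$ of the successive queries in the Frobenius inner product. Call the results $B_1,B_2,\dots$, with $B_l=0$ for a dependent query. Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{B_l:l\le jn\}$. Put $K_j=\sum_{l\le jn}B_l^2$, so that $\operatorname{tr}K_j\le Nd$.

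In phase $j$, answer with the values of $f_{j-1}$, where
$$f_j(x)=\frac{\mu'}2\|x\|^2+\frac12\sum_{i\le j}\tilde x^\top(A_i-\Pi_iA_i)\tilde x .$$
The vector $u_j$ is chosen at the end of phase $j$. The terms with $i\ge j$ vanish at all queries of that phase, so every answer is a value of $f_N$.

To choose $u_j$, let $V$ be the orthogonal complement of the following vectors: $u_0,\dots,u_{j-1}$, the vectors $B_lu_{j-1}$ with $l$ in phase $j$, and, if $j=N$, the lifted output $(-1,\widehat x)$. Its dimension is $D\ge d^{2/3}-N$. For $u$ uniform on the unit sphere of $V$,
$$\mathbb E\,u^\top K_ju\le\frac{Nd}D,\qquad \mathbb E\sum_{l\le jn}(u^\top B_lu_{j-1})^2\le\frac{u_{j-1}^\top K_{j-1}u_{j-1}}D,$$
$$\mathbb E\sum_{l\le jn}(u^\top B_lu)^2=\sum_{l\le jn}\frac{\langle P_V,B_l\rangle^2+2\|P_VB_lP_V\|_F^2}{D(D+2)}\le\frac{D+2Nd}{D^2}.$$
Here $P_V$ projects onto $V$, and the last step uses Bessel's inequality. By Markov's inequality, some $u_j$ makes all three quantities at most four times these bounds. Since $K_0=0$, induction shows that the first is $O(d^{1/3})$ and the other two are $O(d^{-1/3})$. Thus $\|\Pi_jA_j\|_F=O(d^{-1/6})$.

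The Hessian, linear term, and constant of $f_N$ differ from those of $F$ by $o(1)$. Hence $f_N\in\mathcal Q^\mu_{d,L,R}$ for large $d$. Since $F$ is $\mu'$-strongly convex, we also have $|f_N-F|\le o(1)(1+F-\min F)$ everywhere. By (3),
$$f_N(\widehat x)-\min f_N\ge\mathcal E'-o(1)>\varepsilon .$$
This proves Theorem 2.1. ∎

## B Random blocks in high dimension

### B.1 Schedules and their limit

Fix $m\ge2$. Split a Haar-random orthonormal basis into $m$ groups whose sizes differ by at most one. Let $P_1,\dots,P_m$ be the corresponding projections, with indices read modulo $m$. A *schedule* with $t$ sweeps is a recursion
$$w_j=P_j(Hv_j+v_j'+\beta_jb),\qquad 1\le j\le tm,\tag{4}$$
in which $v_j,v_j'$ are linear combinations of $w_1,\dots,w_{j-1}$, and the output $\widehat x$ is a linear combination of all $w_j$. All coefficients are fixed numbers. By (FD), a schedule can be run to arbitrary accuracy with $t(d+m)$ values.

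Its limit depends on two measures on $[\mu,L]$. The first is a probability measure $\nu$, the eigenvalue distribution, with mean $\bar\lambda$ and standard deviation $s$. The second is a measure $\rho$ of mass at most $R^2$, the spectral measure of $x^\star$. The set of pairs $(\nu,\rho)$ is weakly compact.

Let $E=\mathbb R^m$ carry the inner product $m^{-1}\sum_ax_ay_a$. Let $E_0\subset E$ and $L^2_0(\nu)\subset L^2(\nu)$ be the mean-zero subspaces. Define
$$\mathcal F=\bigoplus_{k\ge0}\bigl(L_0^2(\nu)\otimes E_0\bigr)^{\otimes k}\otimes L^2(\rho),\qquad\mathcal N=E_0\otimes\mathcal F,\qquad\mathcal H=\mathcal F\oplus\mathcal N .$$
Since $\mathcal F=L^2(\rho)\oplus(L^2_0(\nu)\otimes\mathcal N)$, there are two identifications:
$$\mathcal H=E\otimes\mathcal F\quad\text{with }\mathcal F=1\otimes\mathcal F,\qquad\qquad\mathcal H=L^2(\rho)\oplus\bigl(L^2(\nu)\otimes\mathcal N\bigr)\quad\text{with }\mathcal N=1\otimes\mathcal N.$$
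In the first, let $P_a$ project onto coordinate $a$ of $E$. In the second, let $H$ multiply by $\lambda$ on $L^2(\rho)$ and on the factor $L^2(\nu)$. Put $x^\star=1\in L^2(\rho)$ and $b=Hx^\star$. For $y,y'\in\mathcal F$, $\xi\in\mathcal N$, and a polynomial $g$, the definitions give
$$P_ay-\frac ym\in\mathcal N,\qquad\langle P_ay,P_ay'\rangle=\frac{\langle y,y'\rangle}m,\tag{5}$$
$$g(H)\xi-\Bigl(\int g\,d\nu\Bigr)\xi\in\mathcal F,\qquad\|(H-\bar\lambda)\xi\|=s\|\xi\|.\tag{6}$$

This space is a conditionally free product (Bożejko et al., 1996). Limits of the following kind appear in Cébron et al. (2022); we prove the version needed here.

**Lemma B.1 (Limit of inner products).** *Let $H_d,x^\star_d$ be deterministic data from $\mathcal Q^\mu_{d,L,R}$ whose two measures converge weakly to $(\nu,\rho)$. For every noncommutative polynomial $p$, the scalar $\langle x_d^\star,p(H_d,P_1,\dots,P_m)x_d^\star\rangle$ converges in probability to its counterpart in $\mathcal H$.*

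*Proof.* Use the relations $P_aP_{a'}=\delta_{aa'}P_a$ and $\sum_aP_a=I$, and center the factors repeatedly. This writes $p$ as a polynomial in $H$ plus a linear combination of words
$$g_0(H)\,W\,g_k(H),\qquad W=Q_1g_1(H)Q_2\cdots g_{k-1}(H)Q_k,\quad k\ge1,$$
where each $Q_i$ has the form $P_a-I/m$ and $\int g_i\,d\nu=0$ for $0<i<k$. The polynomial term converges by assumption. By (5) and (6), each word maps $x^\star$ into $L^2(\nu)\otimes\mathcal N$, so it contributes zero in $\mathcal H$. It remains to show that $u^\top Wv\to0$ in probability for bounded deterministic $u,v\in\mathbb R^d$.

Rotating the random basis by $\exp(\tau S_i)$, where $S_i=ue_i^\top-e_iu^\top$, leaves $\mathbb E\,e_i^\top Wv$ unchanged. Differentiate at $\tau=0$ and sum over $i$. Each factor $Q$ contributes $S_iQ-QS_i$, and for a factorization $W=AB$,
$$\sum_ie_i^\top AS_iBv=\langle Au,Bv\rangle-(\operatorname{tr}A)\,u^\top Bv .$$
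The empty prefix $A=I$ contributes $-d\,u^\top Wv+O(1)$. Every other $A$ is an alternating product of asymptotically centered factors. A Haar-orthogonally rotated family is asymptotically free from a bounded deterministic family (Collins and Śniady, 2006). This means that $d^{-1}\operatorname{tr}A\to0$ in probability for such products. Hence $\mathbb E\,u^\top Wv\to0$.

Finally, $u^\top Wv$ is an $O(1)$-Lipschitz function on $SO(d)$ in the Frobenius norm. Such functions have variance $O(1/d)$ (Meckes, 2019, Chapter 5). ∎

### B.2 Selecting a schedule with $o(d)$ values

For a schedule $\sigma$ run in $\mathcal H$, put $G(\sigma;\nu,\rho)=\frac12\langle\widehat x-x^\star,H(\widehat x-x^\star)\rangle$.

**Proposition B.2 (Transfer to finite dimension).** *Fix $m,t$, and a continuous function $B(\bar\lambda,s)$. Suppose that every pair $(\nu,\rho)$ admits a schedule with $t$ sweeps and $G<B$. Then one randomized algorithm with $td+o(d)$ values has error at most $B(\bar\lambda,s)$ with probability tending to one, uniformly on $\mathcal Q^\mu_{d,L,R}$.*

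*Proof.* Write $G=J_\sigma+\frac12\int\lambda\,d\rho$, where $J_\sigma=\frac12\langle\widehat x,H\widehat x\rangle-\langle b,\widehat x\rangle$. The output is a noncommutative polynomial applied to $b$. By the expansion in Lemma B.1, $J_\sigma$ is a polynomial in finitely many of the moments $\int\lambda^k\,d\nu$ and $\int\lambda^{k+2}\,d\rho$, $k\ge0$. Thus $G$ is continuous. By compactness, there is a finite list of schedules with $\min_iG(\sigma_i;\nu,\rho)<B$ for all $(\nu,\rho)$.

In dimension $d$, the required moments are $d^{-1}\operatorname{tr}H^k$ and $b^\top H^kb$. We estimate them with a chain of independent samples, as in Kong and Valiant (2018). Let $q=\lceil d/\log d\rceil$. Let $Z_0,\dots,Z_k$ be independent, each equal to $d/q$ times the projection onto a uniformly random $q$-dimensional subspace. For fixed $u,v$,
$$\mathbb E\bigl(u^\top(Z_i-I)v\bigr)^2=O\bigl(\|u\|^2\|v\|^2/q\bigr).$$
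Replacing the $Z_i$ by $I$ one at a time shows that $b^\top Z_0HZ_1\cdots HZ_kb$ estimates $b^\top H^kb$ with root mean square error $O((\log d)^k/\sqrt q)$. By (FD), it costs $O(q)$ values. Replacing $b$ by a uniformly random unit vector estimates $d^{-1}\operatorname{tr}H^k$.

The algorithm runs, in an independent random basis, the listed schedule with the smallest estimated $J_{\sigma_i}$. Every sequence of objectives has a subsequence along which the two measures converge. Along it, Lemma B.1 shows that the error converges in probability to $\min_iG(\sigma_i;\nu,\rho)<B$. This proves the uniform statement. ∎

## C The cyclic minimal-error method

From now on we work in $\mathcal H$ with $(\nu,\rho)$ known. For $j\ge0$, define recursively
$$\mathcal W_j=\operatorname{span}\{w_1,\dots,w_j\},\qquad\mathcal A_j=\mathbb Rb+\mathcal W_j+H\mathcal W_j,\qquad\mathcal U_j=\mathcal A_j\cap\mathcal F .$$
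Let $y_j$ be the orthogonal projection of $x^\star$ onto $\mathcal U_j$, with $y_j=0$ for $j<0$. Set
$$w_j=P_j(y_{j-1}-y_{j-1-m}),\qquad x_j=\sum_{l=1}^jw_l,\qquad r_j=x^\star-x_j .$$
Since $y_{j-1}-y_{j-1-m}\in\mathcal A_{j-1}$, this is a schedule of the form (4). Minimizing the Euclidean error goes back to Fridman (1963). The intersection with $\mathcal F$ plays the role of the correction term in orthogonal message passing (Ma and Ping, 2017).

Telescoping on each block gives
$$r_j=\sum_{l=j-m+1}^jP_l(x^\star-y_{l-1}).\tag{7}$$
The increments $z_l=y_l-y_{l-1}\in\mathcal F$, $l\ge0$, are orthogonal and satisfy $\sum_l\|z_l\|^2\le R^2$. By (5), the vectors $P_az_l$ are mutually orthogonal. Each occurs in exactly one of the sums $w_j=\sum_{l=j-m}^{j-1}P_jz_l$, so the $w_j$ are orthogonal. By (7), $r_j\perp\mathcal W_j$. Therefore
$$\|r_j-r_k\|^2=\sum_{j<l\le k}\|w_l\|^2=\|r_j\|^2-\|r_k\|^2\qquad(0\le j\le k).\tag{8}$$

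**Lemma C.1 (Conjugacy after one sweep).** *If $j\ge0$ and $k\ge j+m$, then $\langle Hr_j,r_k\rangle=0$. Consequently, $\langle Hw_j,w_k\rangle=0$ whenever $|j-k|>m$.*

*Proof.* Let $\xi_l$ be the $\mathcal N$-component of $w_l$. Let $\mathcal G_j$ be spanned by the vectors $g(H)x^\star$ and $g(H)\xi_l$, with $l\le j$ and $g$ a polynomial. This space is $H$-invariant, and $\mathcal A_0\subset\mathcal G_0$. If $\mathcal A_{j-1}\subset\mathcal G_{j-1}$, then (5) gives
$$w_j=\xi_j+(y_{j-1}-y_{j-1-m})/m\in\mathcal G_j,$$
so $\mathcal A_j\subset\mathcal G_j$.

By (6), $g(H)\xi_l$ is a multiple of $w_l$ modulo $\mathcal F$. Also $g(H)x^\star\in\mathcal F$. Hence $\mathcal A_j\subset\mathcal W_j+\mathcal F$. Since $\mathcal W_j\subset\mathcal A_j$, this implies
$$\mathcal A_j=\mathcal W_j+\mathcal U_j\subset E\otimes\mathcal U_j .$$
The vector $Hr_j=b-Hx_j$ lies in $\mathcal A_j$. In formula (7) for $r_k$, every index satisfies $l-1\ge j$, so $x^\star-y_{l-1}\in\mathcal F\ominus\mathcal U_j$. Thus $r_k\perp E\otimes\mathcal U_j$. The second claim follows from $w_j=r_{j-1}-r_j$. ∎

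Complexify $\mathcal H$ and write $\|X\|_H^2=\langle X,HX\rangle$.

**Lemma C.2 (Energy of a combination of search directions).** *Let $X=\sum_{j\ge1}h_jw_j$ be a finite sum with complex coefficients, and let $X_{\mathcal F}$ be its $\mathcal F$-component. Then*
$$\|X\|^2=\sum_{l\ge0}\|z_l\|^2\,\frac1m\sum_{i=1}^m|h_{l+i}|^2,\qquad\|X_{\mathcal F}\|^2=\sum_{l\ge0}\|z_l\|^2\Bigl|\frac1m\sum_{i=1}^mh_{l+i}\Bigr|^2,\tag{9}$$
$$\Bigl|\|X\|_H^2-\bar\lambda\|X\|^2\Bigr|\le2s\|X_{\mathcal F}\|\,\|X\|+(L-\mu)\|X_{\mathcal F}\|^2.\tag{10}$$

*Proof.* We have $X=\sum_l\sum_{i=1}^mh_{l+i}P_{l+i}z_l$, so (9) follows from (5). Put $\xi=X-X_{\mathcal F}\in\mathcal N$. By (6), $(H-\bar\lambda)\xi$ is orthogonal to $\xi$ and has norm $s\|\xi\|\le s\|X\|$. Expanding $\langle X,(H-\bar\lambda)X\rangle$ gives (10). ∎

## D Proof of the convex upper bound

### D.1 An extremal inequality

Let $\mathcal B$ be the class of even entire functions of exponential type at most one that are real and bounded on $\mathbb R$. For $V\in\mathcal B$, write $\|V\|_\infty=\sup_{\mathbb R}|V|$. We use two classical theorems (Boas, 1954, Chapter 6).

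- **Duffin–Schaeffer.** One has $|V(x+iy)|\le\|V\|_\infty\cosh y$. Equality at a nonreal point forces $V(z)=\|V\|_\infty\cos(z+\alpha)$ with $\alpha$ real.
- **Paley–Wiener.** If also $V\in L^2(\mathbb R)$, then $V(z)=\int_{-1}^1k(\tau)e^{iz\tau}d\tau$, where $2\pi\|k\|_2^2=\|V\|_2^2$.

By the first bound and Montel's theorem, a uniformly bounded sequence in $\mathcal B$ has a subsequence converging locally uniformly on $\mathbb C$ to a member of $\mathcal B$.

For $\gamma\ge0$, define
$$p_\gamma(\omega)=\frac{\bigl|\int_0^1e^{(\gamma+i\omega)\tau}d\tau\bigr|^2}{\int_0^1e^{2\gamma\tau}d\tau},\qquad\text{so that}\qquad p_0(\omega)=\frac{\sin^2(\omega/2)}{(\omega/2)^2}.$$
Then $0\le p_\gamma\le1$, $\int p_\gamma=2\pi$, and $p_\gamma$ vanishes at infinity.

**Lemma D.1 (Curvature at the origin).** *If $V\in\mathcal B$ and $|V|\le A\sqrt{p_0}+Cp_0$ on $\mathbb R$, with $A,C\ge0$, then*
$$\frac{V''(0)}2\le\frac{A-V(0)}{12}.$$

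*Proof.* For integers $k\ne0$, the hypothesis gives $V(2\pi k)=0$ and $|V'(2\pi k)|\le A/(2\pi|k|)$. It also gives $V\in L^2$. By the Paley–Wiener representation and the Riemann–Lebesgue lemma, $e^{-|\operatorname{Im}z|}V(z)\to0$ as $|z|\to\infty$.

Integrate $V(z)/(z\sin^2(z/2))$ around the square with vertices $(2n+1)\pi(\pm1\pm i)$. On this contour, $|\sin^2(z/2)|\ge ce^{|\operatorname{Im}z|}$ for an absolute $c>0$. The integral therefore tends to zero. Summing the residues yields
$$\frac{V''(0)}2+\frac{V(0)}{12}+\sum_{k\ne0}\frac{V'(2\pi k)}{2\pi k}=0 .$$
The claim follows from $\sum_{k\ne0}(2\pi k)^{-2}=1/12$. ∎

### D.2 Averaging the iterates

*Proof of Theorem 2.2.* Fix a smooth function $\chi\ge0$, compactly supported in $(0,1)$, with $\int\chi=1$ and $\chi^2\le1+\eta/4$. Run $t$ sweeps with $m=t$ blocks and return
$$\widehat x=\frac{\sum_ja_jx_j}{\sum_ja_j},\qquad a_j=\chi(j/t^2).$$
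We claim that
$$\limsup_{t\to\infty}\ \sup_{\nu,\rho}\Bigl[t^2G-\Bigl(1+\frac\eta4\Bigr)\frac{(\bar\lambda+2s)R^2}{24}\Bigr]\le0.\tag{11}$$
Since $\bar\lambda+2s\le2L$, the theorem then follows from Proposition B.2.

For $j\ge m$, Lemma C.1 and (8) give
$$\|r_j\|_H^2=\langle H(r_j-r_{j-m}),r_j-r_{j+m}\rangle\le\frac L2\sum_{l=j-m+1}^{j+m}\|w_l\|^2 .$$
Thus $\sum_{j\ge m}\|r_j\|_H^2\le mLR^2$. Each $r_j$ is $H$-orthogonal to all but at most $2m-1$ of the errors. Hence, for finitely supported $c_j$,
$$\Bigl\|\frac1m\sum_{j\ge m}c_jr_j\Bigr\|_H^2\le2LR^2\max_j|c_j|^2.\tag{12}$$

For large $t$, $a_j=0$ when $j\le m$. For real $\omega$, put $\zeta=e^{i\omega/m}$ and
$$X(\omega)=\sum_ja_j\zeta^jw_j,\qquad Y(\omega)=\frac1m\sum_ja_j\zeta^jr_j,\qquad S_t(\omega)=\|Y(\omega)\|_H^2 .$$
By Lemma C.1, $S_t$ is a real combination of the functions $\cos(k\omega/m)$ with $0\le k<m$. So $S_t\in\mathcal B$, and (12) bounds it uniformly. Since $m^{-1}\sum_ja_j=t(1+o(1))$,
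$$t^2G=\tfrac12S_t(0)+o(1).\tag{13}$$
Also, $M_t=\|X(\omega)\|^2=\sum_ja_j^2\|w_j\|^2$ is independent of $\omega$ and at most $(1+\eta/4)R^2$.

Summation by parts gives
$$X(\omega)=m(\zeta-1)Y(\omega)+\sum_j(a_{j+1}-a_j)\zeta^{j+1}r_j .$$
Because $m|a_{j+1}-a_j|=O(1/t)$, the last sum has $H$-norm $O(1/t)$ by (12). For the same reason, (9) gives
$$\|X(\omega)_{\mathcal F}\|^2=\Bigl|\frac1m\sum_{i=1}^m\zeta^i\Bigr|^2M_t+O(1/t).$$
All these estimates are uniform in $(\nu,\rho)$.

Suppose that (11) fails along a sequence of pairs with $t\to\infty$. Pass to a subsequence on which $S_t\to S\in\mathcal B$, $M_t\to M$, and $\bar\lambda,s$ converge. Then $\|X(\omega)\|_H^2\to\omega^2S(\omega)$, and (10) becomes
$$|\omega^2S(\omega)-\bar\lambda M|\le M\bigl(2s\sqrt{p_0(\omega)}+Lp_0(\omega)\bigr).$$
In particular, $V(\omega)=\omega^2S(\omega)-\bar\lambda M$ is bounded on $\mathbb R$ and belongs to $\mathcal B$. Lemma D.1 gives $S(0)\le(\bar\lambda+2s)M/12$. Together with (13), this contradicts the choice of the sequence. ∎

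## E Proof of the strongly convex upper bound

Let $\mu>0$. Call $\gamma\ge0$ *critical* if there are $T\in\mathcal B$, $\bar\lambda\in[\mu,L]$, and $s\ge0$ with $s^2\le(\bar\lambda-\mu)(L-\bar\lambda)$ such that
$$\mu\le T\le L\quad\text{and}\quad|T-\bar\lambda|\le2s\sqrt{p_\gamma}+(L-\mu)p_\gamma\quad\text{on }\mathbb R,\qquad T(i\gamma)\le0.\tag{14}$$
By compactness in $\mathcal B$, the critical set is closed. Let $\gamma_\kappa$ be its infimum, with $\inf\varnothing=\infty$. We first show that the method attains every exponent below $\gamma_\kappa$, and then bound $\gamma_\kappa$.

### E.1 Exponential decay

The argument uses exponential weights in the manner of Combes and Thomas (1973).

**Proposition E.1.** *If $0<\gamma_0<\gamma_\kappa$, there are $m$ and $A$ such that $\|r_{nm}\|^2\le AR^2e^{-2\gamma_0n}$ for all $n\ge0$ and all $(\nu,\rho)$. Consequently, $\Gamma^{\rm rand}\ge2\gamma_\kappa$.*

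*Proof.* For $\gamma\in[0,\gamma_0]$, put
$$a_j=e^{\gamma j/m},\qquad F_n=e^{2\gamma n}\|r_{nm}\|^2,\qquad M_n=\sum_{j=1}^{nm}a_j^2\|w_j\|^2 .$$

*Step 1: the two end sweeps control the weighted sum.* We show that there are $m,C$ with
$$M_n\le C(F_0+F_{n-1})\tag{15}$$
for all $n\ge1$, $\gamma\in[0,\gamma_0]$, and $(\nu,\rho)$. Otherwise, for each $m$ there is an instance with $M_n>m(F_0+F_{n-1})$. For that instance, let $X(\omega)=\sum_{j\le nm}a_je^{i\omega j/m}w_j$ and
$$T_m(\omega)=\frac{\|X(\omega)\|_H^2}{M_n}=\frac1{M_n}\sum_{j,l\le nm}a_ja_l\langle Hw_j,w_l\rangle\cos\frac{(j-l)\omega}m .$$
By Lemma C.1, the last expression defines a member of $\mathcal B$. Since $\|X\|^2=M_n$, it satisfies $\mu\le T_m\le L$ on $\mathbb R$. By symmetry in $j,l$,
$$M_nT_m(i\gamma)=\Bigl\langle H(r_0-r_{nm}),\sum_{l\le nm}a_l^2w_l\Bigr\rangle .$$
By Lemma C.1, only $l\le m$ interacts with $r_0$, and only $l>(n-1)m$ interacts with $r_{nm}$. By (8), the right side has modulus at most $Le^{2\gamma}(F_0+F_{n-1})$. Hence $T_m(i\gamma)\to0$.

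Now compare the two sums in (9). For $l\le(n-1)m$, the term of $\|X_{\mathcal F}\|^2$ equals the term of $\|X\|^2$ multiplied by
$$p_{\gamma,m}(\omega)=\frac{\bigl|m^{-1}\sum_{k=1}^me^{(\gamma+i\omega)k/m}\bigr|^2}{m^{-1}\sum_{k=1}^me^{2\gamma k/m}} .$$
The remaining terms involve only the last sweep. By Cauchy–Schwarz and (8), they contribute at most $e^{2\gamma}F_{n-1}$. Therefore $\|X_{\mathcal F}\|^2/M_n\le p_{\gamma,m}+e^{2\gamma}/m$.

Let $m\to\infty$ along a subsequence on which $T_m,\gamma,\bar\lambda,s$ converge. By (10), the limit satisfies (14) with $\gamma\le\gamma_0$. This contradiction proves (15).

*Step 2: a bound on partial sums.* Lemma C.1 gives
$$\mu\|r_j\|^2\le\langle Hr_j,r_j-r_{j+m}\rangle\le L\|r_j\|\,\|r_j-r_{j+m}\|.$$
By (8), it follows that $\sum_{k<n}F_k\le\kappa^2M_n$. Put $\Sigma_n=\sum_{k\le n}F_k$ and $A=\max\{2,C\kappa^2\}$. Then (15) gives $\Sigma_n\le A(F_0+F_n)$, or equivalently
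$$\Sigma_{n-1}-AF_0\le(1-1/A)(\Sigma_n-AF_0)\qquad(n\ge1).\tag{16}$$

*Step 3: increasing the weight.* Choose $\delta>0$ with $e^{2\delta}(1-1/A)<1$. If $F_n=O(e^{2\delta n})$, iterating (16) to infinity shows that $\Sigma_n\le AF_0$ for every $n$. This growth condition holds for $\gamma\le\delta$, because $\|r_j\|\le R$. Once $F_n$ is bounded at one value of $\gamma$, the condition holds up to $\gamma+\delta$. Finitely many steps reach $\gamma_0$ and give $F_n\le AR^2$.

Finally, return $x_{tm}$ and apply Proposition B.2 with $B=LAR^2e^{-2\gamma_0t}$. This gives $\Gamma^{\rm rand}\ge2\gamma_0$ for every $\gamma_0<\gamma_\kappa$. ∎

### E.2 The critical exponent

*Proof of Theorem 2.4.* By Proposition E.1, it suffices to bound a critical $\gamma$ from below. Let $T$ satisfy (14). Since $T(0)\ge\mu>0$, we have $\gamma>0$.

*Part 1.* The function $V=(L+\mu-2T)/(L-\mu)$ satisfies $\|V\|_\infty\le1$ and $V(i\gamma)\ge\cosh\ell_\kappa$. If $\gamma\le\ell_\kappa$, equality holds in the Duffin–Schaeffer bound, so $V(z)=\cos(z+\alpha)$. But (14) implies that $V$ has a limit at real infinity. Hence $\gamma>\ell_\kappa$. Since the critical set is closed, $\gamma_\kappa>\ell_\kappa$.

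*Part 2.* Scale to $L=1$. Consider $\kappa\to\infty$ along a sequence of critical values for which $\gamma\sqrt\kappa$ has a finite limit $c$. The functions $T$ are uniformly bounded on the unit disc, so
$$T(i\gamma)=T(0)-\gamma^2T''(0)/2+O(\gamma^4)$$
with an absolute implied constant. By (14),
$$\frac1\kappa\le T(0)\le\gamma^2\Bigl(\frac{T''(0)}2+O(\gamma^2)\Bigr).$$
Along a subsequence, $\bar\lambda$ and $s$ converge, and $T$ converges to $T_\infty\in\mathcal B$. The limit satisfies $T_\infty(0)=0$ and $|T_\infty-\bar\lambda|\le2s\sqrt{p_0}+p_0$. Lemma D.1 and (2) give $T_\infty''(0)/2\le\varphi/12$. Thus $c^2\ge12/\varphi$. Since $\ell_\kappa\sqrt\kappa\to2$, we obtain $\liminf\gamma_\kappa/\ell_\kappa\ge\sqrt{3/\varphi}$.

*Part 3.* Since $2s\le L-\mu$, (14) gives $|T-\bar\lambda|\le2(L-\mu)\sqrt{p_\gamma}$. The Paley–Wiener density of $T-\bar\lambda$ therefore has $L^2$ norm at most $2(L-\mu)$. By Cauchy–Schwarz,
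$$\mu\le\bar\lambda-T(i\gamma)\le2(L-\mu)\sqrt{\frac{\sinh2\gamma}\gamma}.$$
Together with part 1, this gives
$$e^{2\gamma}\ge\frac{\gamma}{2(\kappa-1)^2}\ge\frac{\ell_\kappa}{2(\kappa-1)^2}.$$
As $\kappa\downarrow1$, $\ell_\kappa=\log\frac1{\kappa-1}+O(1)$. Hence $2\gamma_\kappa\ge2\ell_\kappa+\log\log\frac1{\kappa-1}-O(1)$. ∎
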